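# Generalization at the Edge of Stability without Mutual Information

Claude

*Autonomous unpublished manuscript*

## Abstract

Tuci, Korkmaz, Şimşekli and Birdal (2026) bound the worst-case generalization gap over the attractor of an optimizer in terms of its sharpness dimension. Their bound contains a total mutual information term, which can be infinite, and it holds only below an unspecified scale. We remove both for smooth gradient methods with any batch size, without assuming algorithmic stability. For gradient descent our leading term is of order $\sqrt{(H+(1+\lambda_1^+)\dim_{\mathrm S})/n}$, where $\dim_{\mathrm S}$ is the sharpness dimension, $\lambda_1$ is the top expansion rate, and $H$ is the entropy of the attractor at one explicit scale that does not depend on $n$. The dependence of the attractor on the data costs an explicit remainder, of order $\log^2 n/n$ when the time scales and complexity of the dynamics are bounded. The parameter count does not appear, and at zero training loss the whole bound has the order of the remainder. Lower bounds show that the leading term has the right order and that neither $H$ nor the dependence on the time scales can be dropped.

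## 1 Introduction

Gradient methods with large step sizes often operate at the *edge of stability* (Cohen et al., 2021). In this regime the update map expands some directions, and the iterates may wander over an attractor instead of converging. A generalization guarantee should then hold on that entire set.

Tuci et al. (2026) gave such a guarantee. They model the optimizer as a random dynamical system (RDS) with attractor $\mathcal A_S(\omega)$, and define a *sharpness dimension* $\dim_{\mathrm S}\mathcal A_S$ from the singular values of its Jacobian. For a $B$-bounded, $L$-Lipschitz loss, their main theorem says that with probability $1-\zeta-\gamma$, for all $\delta<\delta_{n,\gamma}$,

$$
\mathcal G_S(\mathcal A_S(\omega))\le 2L\delta+2B\sqrt{\frac{4\dim_{\mathrm S}\mathcal A_S\,\ln(1/\delta)}{n}}+\frac{I_\infty(\mathcal A_S(\omega),S)+\ln(1/\zeta)+CB^2}{\sqrt n}. \tag{1}
$$

Two quantities in (1) are uncontrolled. The first is the total mutual information $I_\infty$. For gradient descent (GD) the attractor is a function of $S$, so $I_\infty=\infty$ whenever its law has no atoms. The second is $\delta_{n,\gamma}$, which comes from Egorov's theorem. Nothing prevents it from being below $e^{-n/16}$, in which case (1) is weaker than the trivial bound $B$. This leads to the question:

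*Can the dynamics on the observed sample certify, at a finite sample size, that the whole attractor generalizes?*

**Contributions.** We show that it can, for smooth optimizers that average per-sample updates.

- **No information term.** Theorem 4.1 is a high-probability bound with explicit constants, valid for every batch size. Its data-dependent quantities are determined by the dynamics on the observed sample. The term $I_\infty/\sqrt n$ is replaced by a remainder of order $\log^2n/n$, with a constant determined by those dynamics.
- **Sharper rates.** The term $2L\delta$ disappears, and so does the factor $\sqrt{\log n}$ that results from balancing it (Theorem 4.2). At zero training loss the rate is $1/n$ up to logarithms.
- **Fewer dynamical hypotheses.** We do not use the non-singularity, transition index or bounded distortion assumptions behind (1). We do require smoothness bounds that are uniform in the data.
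- **Lower bounds.** Theorem 4.4 matches the leading term up to a constant. It also shows that no bound in terms of the sharpness dimension and smoothness constants alone is possible.

## 2 Related Work

**Bounds on data-dependent sets.** The fractal bounds of Şimşekli et al. (2020) and Dupuis et al. (2023, 2024) contain mutual information terms, and (1) inherits its term from the last of these. Leroux et al. (2026) survey this literature. Foster et al. (2019) and Sachs et al. (2023) avoid such terms by using the outputs of the algorithm on exponentially many datasets. Tuci et al. (2025) assume that the random set is stable, with a parameter $\beta_n$, and obtain the rate $\beta_n^{1/3}$ in expectation. Tuci et al. (2026) derive a variant of (1) under that assumption. We make no stability assumption, and the attractor may bifurcate when one sample changes.

**Contractive optimizers.** Camuto et al. (2021) study the invariant measures of contractive SGD. The closest statistical argument to ours is that of Park et al. (2022). For single-sample SGD that is contractive or approximately piecewise contractive, they use the fact that a late iterate is nearly determined by the last few samples. We borrow this idea for the samples outside the recent minibatches. It gives nothing when those minibatches cover the dataset, as they do for GD. Our main technical step, Proposition B.4, handles that case. It holds out blocks of samples, as Tuci et al. (2025) also do, and replaces them by their population mean, as in leave-one-out analyses of nonconvex estimation (Ma et al., 2020).

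**Dimension of attractors.** Covering the image of a ball through its linearization goes back to Douady and Oesterlé (1980). Box-dimension bounds of Lyapunov type are due to Hunt (1996) and, for random sets, Langa and Robinson (2006). Inflated attractors were studied by Kloeden and Kozyakin (2000), and squeezing conditions are classical (Eden et al., 1994). Our geometric lemmas are finite-scale versions of these arguments. What is new is their use to control the statistical dependence between the attractor and the sample.

## 3 Preliminaries

**Learning setup.** Let $S=(Z_1,\dots,Z_n)$ be i.i.d., with $n\ge2$. Write

$$
\mathcal R(w)=\mathbb E\,\ell(w,Z),\qquad \widehat{\mathcal R}_S(w)=\frac1n\sum_{i=1}^n\ell(w,Z_i),\qquad \mathcal G_S(X)=\sup_{w\in X}\big(\mathcal R(w)-\widehat{\mathcal R}_S(w)\big).
$$

Let $\mathcal N(X,\delta)$ be the least number of sets of diameter at most $\delta$ that cover $X\subset\mathbb R^d$. Singular values are ordered as $\sigma_1\ge\dots\ge\sigma_d$. We write $x^+=\max\{x,0\}$ and $\ln^+x=(\ln x)^+$.

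**Random dynamical systems.** The algorithmic randomness is a sequence $\omega=(I_t)_{t\in\mathbb Z}$ of subsets of $[n]$ of size $b$, independent of $S$. With $\theta$ the shift, the update at time $t$ is

$$
F_t(w)=\phi(1,\theta^t\omega,w)=\frac1b\sum_{i\in I_t}f(w,Z_i). \tag{2}
$$

SGD with a regularizer $Q$ has $f(w,z)=w-\eta\nabla\ell(w,z)-\eta\nabla Q(w)$. GD is the case $b=n$.

**Random attractors.** Fix a compact convex set $K\subset\mathbb R^d$ that does not depend on the data. Whenever we discuss attractors, $\omega$ is stationary and ergodic. We say that *the attractor of $S$ lies in $K$* if there is a nonempty compact random set $\mathcal A_S(\omega)\subset K$ such that, almost surely,

$$
F_0(\mathcal A_S(\omega))=\mathcal A_S(\theta\omega),\qquad \lim_{t\to\infty}\sup_{x\in K}\operatorname{dist}\big(F_{-1}\circ\dots\circ F_{-t}(x),\mathcal A_S(\omega)\big)=0.
$$

This covers a global pullback attractor contained in $K$. It also holds whenever every $F_t$ maps $K$ into itself, with $\mathcal A_S(\omega)=\bigcap_t F_{-1}\circ\dots\circ F_{-t}(K)$.

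**Sharpness dimension.** Following Tuci et al. (2026), set

$$
\lambda_i=\mathbb E_\omega\sup_{x\in\mathcal A_S(\omega)}\ln\sigma_i(DF_0(x))\in[-\infty,\infty).
$$

Let $j^*$ be the largest $j\in\{0,\dots,d\}$ with $\sum_{i\le j}\lambda_i\ge0$. With the convention $\lambda_{d+1}=-\infty$,

$$
\dim_{\mathrm S}\mathcal A_S=j^*+\frac{\sum_{i\le j^*}\lambda_i}{|\lambda_{j^*+1}|}.
$$

## 4 Theoretical Results

**Assumptions.** The functions $\ell$ and $f$ are jointly measurable, and differentiable in $w$ near $K$. The following bounds hold on $K$ for all $z,z'$, with positive constants and $\Lambda\ge1$.

**Assumption 1 (Loss).** $0\le\ell\le B$, $\|\nabla\ell\|\le L$, and $\nabla\ell(\cdot,z)$ is $\beta$-Lipschitz.

**Assumption 2 (Update).** $\|f(\cdot,z)-f(\cdot,z')\|\le G$, $\|Df\|\le\Lambda$, and $Df(\cdot,z)$ is $M$-Lipschitz in operator norm.

Neither assumption restricts the step size.

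**Inflated attractors.** We measure complexity on a slight enlargement of the attractor.

**Definition 4.1 (Inflated attractor).** Let $\mathcal O_t(v,T)$ be the set of sequences $(x_{t-T},\dots,x_t)$ in $K$ with $\|x_{s+1}-F_s(x_s)\|\le v$ for $t-T\le s<t$. We call them $v$-pseudo-orbits. Let $\mathcal P_t(v,T)$ be the set of their endpoints $x_t$.

These sets are compact, and they shrink as $v$ decreases or $T$ grows. If the attractor lies in $K$, invariance gives $\mathcal A_S(\theta^t\omega)\subset\mathcal P_t(0,T)$ for every $T$.

**Definition 4.2 (Resolution and complexity).** A *resolution* is a triple $\pi=(m,\tau,q)$ of positive integers with $\tau\ge m$. It determines a scale $r$ and a tolerance $u$:

$$
\kappa=64m\Lambda^{2m},\qquad r=\min\Big\{\frac1{\kappa M},\ \frac B{4L},\ \sqrt{\frac B{2\beta}}\Big\},\qquad u=\frac{2^{-q}r}{\kappa}.
$$

The *coarse entropy* and the *volume growth* at time $t$ are

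$$
h_t=\ln\mathcal N(\mathcal P_t(u,\tau),r),\qquad 
\psi_t=\sup_{x\in\mathcal O_t(u,\tau)}\sum_{i=1}^d\ln^+\!\Big(24\,\sigma_i\big(DF_{t-1}(x_{t-1})\cdots DF_{t-m}(x_{t-m})\big)\Big).
$$

Both are zero if $\mathcal O_t(u,\tau)$ is empty. Put $\bar k=\lceil\log_2n\rceil$, $T=\tau+m\bar k$ and $W=(\bar k+1)T$, and define

$$
\mathcal C=\sum_{k=0}^{\bar k}2^{-k-1}(h_{-km}+\psi_{-km}),\qquad \mathcal C^*=\max_{-W\le t\le0}(h_t+\psi_t).
$$

Directions that contract by a factor of $24$ over $m$ steps contribute nothing to $\psi_t$, however many there are. For stationary minibatches, $\mathbb E_\omega\mathcal C\le\mathbb E_\omega(h_0+\psi_0)$.

**Generalization bounds.** Given a confidence level $\zeta\in(0,1)$, set

$$
\iota=\ln\frac{100(m\tau q)^2}{\zeta},\qquad p=\Big\lceil\frac{32(G+\Lambda r)}u\Big\rceil,\qquad \Xi=(\bar k+1)\,\mathcal C^*+\iota+\ln(pW),
$$

$$
\mathrm{Rem}=\frac{2B}{n}\,\min\Big\{T,\frac nb\Big\}\,\min\{b,\ 8p^3\Xi\}.
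$$

For a fixed resolution, $r$, $p$ and $\iota$ depend on neither $n$ nor $d$.

**Theorem 4.1 (Generalization without mutual information).** *Under Assumptions 1 and 2, the following holds with probability at least $1-\zeta$. For every resolution and every $w\in\mathcal P_0(0,W)$,*

$$
\mathcal R(w)-\widehat{\mathcal R}_S(w)\le\min\Big\{2B\sqrt{\frac{\mathcal C+\iota}{n}},\ \ 2\sqrt{\frac{B\,\mathcal R(w)\,\Xi}{n}}\Big\}+\mathrm{Rem}. \tag{3}
$$

*In particular, $\mathcal R(w)\le2\widehat{\mathcal R}_S(w)+4B\,\Xi/n+2\,\mathrm{Rem}$.*

The set $\mathcal P_0(0,W)$ contains the attractor when the latter lies in $K$. It also contains the endpoint of every run that stayed in $K$ for the last $W$ steps, even from a data-dependent initialization. The resolution may be chosen after seeing $S$ and $\omega$.

For a fixed resolution and confidence level, $\mathrm{Rem}=O((1+\mathcal C^*)\log^2n/n)$ uniformly in $b$. For GD one logarithm disappears. For small batches, $\mathrm{Rem}\le2BbT/n$ involves neither $p$ nor $\mathcal C^*$.

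To pass to the sharpness dimension, we need the inflated attractor to be close to the true one. Call a resolution *adequate* if $\mathcal P_s(u,\tau-m)$ lies within distance $r/4$ of $\mathcal A_S(\theta^s\omega)$ for $-(\bar k+1)m\le s\le0$.

**Theorem 4.2 (Generalization via sharpness dimension).** *Suppose Assumptions 1 and 2 hold and the attractor of $S$ lies in $K$. For each $m$, almost surely, all resolutions with $\tau$ and $q$ large enough are adequate. On the event of Theorem 4.1 the following bounds hold.*

*(i) (GD.) Let $m=\max\{1,\lceil\ln32/|\lambda_{j^*+1}|\rceil\}$ and $H=\ln\mathcal N(\mathcal A_S,r/2)$. For every adequate $(m,\tau,q)$ we have $\mathcal C\le\mathcal C^*\le H+(7+\lambda_1^+)\dim_{\mathrm S}\mathcal A_S$, and*

$$
\mathcal G_S(\mathcal A_S)\le2B\sqrt{\frac{H+(7+\lambda_1^+)\dim_{\mathrm S}\mathcal A_S+\iota}{n}}+\frac{16Bp^3\,\Xi}{n}.
$$

*(ii) (Any batch size.) For each $\gamma>0$ there is $m_0=m_0(S,\gamma)$ with the following property. For each $m\ge m_0$, outside a set of $\omega$ of probability at most $\gamma$, every adequate $(m,\tau,q)$ satisfies*

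$$
\mathcal G_S(\mathcal A_S(\omega))\le2B\sqrt{\frac{H+(\dim_{\mathrm S}\mathcal A_S+1)\ln(32\Lambda^m)+\iota}{n}}+\mathrm{Rem},
$$

*where $H=\sum_{k=0}^{\bar k}2^{-k-1}\ln\mathcal N(\mathcal A_S(\theta^{-km}\omega),r/2)$.*

The resolution records two time scales of the dynamics. The first, $m$, is the time that direction $j^*+1$ needs to contract by a factor of $32$; for (ii), the precise condition is (11). The second is the time of attraction. Suppose that $K$ is forward invariant and that every orbit in $K$ is within $r/8$ of the attractor after $\tau_0$ steps. In that time a $u$-pseudo-orbit drifts at most $\tau_0\Lambda^{\tau_0}u$ from a true orbit. Hence $\tau=\tau_0+m$ is adequate with any $q$ such that $2^q\ge\tau_0\Lambda^{\tau_0}$.

To compare with (1), suppose $\dim_{\mathrm S}\mathcal A_S\ge1$, as is assumed there. Then (3) gives

$$
\mathcal G_S(\mathcal A_S(\omega))\le2B\sqrt{\frac{4\dim_{\mathrm S}\mathcal A_S\,\ln(1/\delta)}n}+2B\sqrt{\frac\iota n}+\mathrm{Rem}\qquad\text{for all }\delta\le e^{-\mathcal C/(4\dim_{\mathrm S}\mathcal A_S)}.
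$$

The dimension term is the one in (1). The terms $2L\delta$ and $I_\infty/\sqrt n$ are absent, and the threshold is explicit.

*Proof sketch.* Linearization shows that halving the covering radius of an inflated attractor costs entropy at most $\psi_t$.

Now split the sample into $p$ blocks, and replace the updates from one block by their population mean. The resulting system is independent of that block, and every true orbit is one of its pseudo-orbits. These pseudo-orbits have a small cover, on which the contribution of the block concentrates. Off the cover it varies little, since its Lipschitz constant is $O(1/p)$. So true orbits are in fact pseudo-orbits with half the tolerance, and the argument can be repeated.

After $O(\log n)$ rounds we sum over the blocks. This places the attractor inside a *deterministic* set with controlled entropy, to which chaining applies. Appendix B gives the details. ∎

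**An explicit case.** The resolution can be fixed in advance when the expansion is confined to a few directions. Those directions may depend on the data, and the motion along them may be chaotic.

**Corollary 4.3.** *Suppose Assumptions 1 and 2 hold, and fix $\vartheta<1$. There are a resolution and a constant $C$, depending only on $\vartheta$, $\operatorname{diam}K$ and the constants in the assumptions, with the following property. Suppose that for the realized $(S,\omega)$ there are orthogonal projections $P_t$ of rank at most $D$, where $D\ge1$, such that $\|(\mathrm{Id}-P_t)DF_t(x)\|\le\vartheta$ for all $t$ and all $x\in K$. Then, on the event of Theorem 4.1,*

$$
\mathcal G_S(\mathcal P_0(0,W))\le C\sqrt{\frac{D+\ln(1/\zeta)}n}+C\,\frac{(D\ln n+\ln(1/\zeta))\ln n}{n}.
$$

**Optimality.** The following examples are gradient methods with a data-independent regularizer. They satisfy Assumptions 1 and 2 with absolute constants. Parts (a) and (b) adapt the packing construction of Feldman (2016). Part (c) adapts an example of Shalev-Shwartz et al. (2010).

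**Theorem 4.4 (Lower bounds).** *There are absolute constants $c,C,D_0>0$ with the following property. For $D_0\le D\le n$ and $d>D$, there are two problems in which, for every batch size, $\mathcal G_S(\mathcal A_S(\omega))\ge cB\sqrt{D/n}$ with probability at least $1/2$. At resolution $(1,1,1)$ they satisfy, respectively, for all $S$, $\omega$ and $t$:*

*(a) $\dim_{\mathrm S}\mathcal A_S<2$, $\psi_t\le C$ and $h_t\le CD$;*

*(b) $D\le\dim_{\mathrm S}\mathcal A_S\le2D$, $\psi_t\le4D$ and $h_t=0$.*

*(c) For each $n$ there is also a GD problem in which, with probability at least $1/e$, the attractor is a single point of $K$, $\dim_{\mathrm S}\mathcal A_S=0$, and $\mathcal G_S(\mathcal A_S)\ge1/8$.*

In (a) and (b), Theorem 4.1 is tight up to a constant for $D\le n/\ln^4n$, and each of the two summands in $\mathcal C$ is needed. By (c), one cannot simply delete $I_\infty$. Some further quantity, such as the resolution, has to enter.

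## 5 Conclusion

For smooth gradient methods, the volume contraction that makes an attractor low-dimensional also limits its dependence on the sample. This yields finite-sample bounds over the entire attractor with no information term and no stability assumption.

**Limitations & future work.** Unlike (1), our results concern systems of the form (2) and need uniform smoothness on a fixed compact set. The coarse entropy can be of order $d$, and Theorem 4.4(a) shows that this cannot be avoided. An adequate resolution depends on $S$, and the bounds are uninformative when the dynamics are too slow. The factor $p^3$ can be exponential in the two time scales, and we do not claim that it is optimal. We have not estimated these quantities on trained networks.

# Appendix

Appendix A collects standard tools. Appendix B proves the results of Section 4.

## A Theoretical Background

**Concentration.** Besides Hoeffding's inequality, we use its Hilbert-space form (Pinelis, 1994, Theorem 3.5). For at most $\nu$ independent centered vectors $\xi_i$ with $\|\xi_i\|\le a$,

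$$
\mathbb P\Big(\Big\|\sum_i\xi_i\Big\|>s\Big)\le2e^{-s^2/(2\nu a^2)}. \tag{4}
$$

We also use two Chernoff bounds. First, $\mathbb P(\mathrm{Bin}(b,1/p)>2b/p)\le e^{-b/(3p)}$. Second, the average of $N$ i.i.d. variables in $[0,B]$ with mean $\mu$ is below $\mu-\sqrt{2B\mu x/N}$ with probability at most $e^{-x}$.

**Separated sets.** A set is $\delta$-*separated* if its points are at mutual distances greater than $\delta$. A maximal $\delta$-separated subset $Y$ of $X$ has $|Y|\le\mathcal N(X,\delta)$, and every point of $X$ is within $\delta$ of $Y$.

**Singular values.** Let $\Psi(A)=\sum_i\ln^+(24\sigma_i(A))$. Equivalently, $\Psi(A)=\max_{0\le j\le d}\ln(24^j\sigma_1(A)\cdots\sigma_j(A))$. The product $\sigma_1\cdots\sigma_j$ is the norm of the $j$-th exterior power, so it is submultiplicative. Hence

$$
\Psi(A_m\cdots A_1)\le\sum_i\ln^+\Big(24\prod_{s=1}^m\sigma_i(A_s)\Big). \tag{5}
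$$

**Lemma A.1 (Ellipsoids).** *The image under $A$ of a ball of radius $\rho$ can be covered by at most $e^{\Psi(A)}$ balls of radius $\sqrt2\rho/8$.*

*Proof.* Take the unit ball, and put $\epsilon=1/8$. Project the ellipsoid onto the span of its $j$ axes with $\sigma_i>\epsilon$. This moves each point by at most $\epsilon$, orthogonally to that span. The projection $E$ contains the $j$-dimensional ball of radius $\epsilon$.

Take a maximal $\epsilon$-separated subset of $E$. The $j$-dimensional balls of radius $\epsilon/2$ around its points are disjoint and lie in $\frac32E$. Comparing volumes, there are at most $\prod_{i\le j}(3\sigma_i/\epsilon)\le e^{\Psi(A)}$ points. Every point of the ellipsoid is within $\sqrt2\epsilon$ of one of them. ∎

## B Omitted Proofs

In B.1–B.4 we fix $\omega$ and a resolution, and all probabilities refer to $S$. Put

$$
r_k=2^{-k}r,\qquad u_k=2^{-k}u,\qquad \varepsilon=\frac{\zeta}{25(m\tau q)^2},
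$$

so that $\iota=\ln(4/\varepsilon)$. We sometimes condition on part of the sample and then choose nets or pseudo-orbits. The conclusions drawn never mention these choices, so no measurable selection is needed.

### B.1 Covering the inflated attractor

**Lemma B.1.** *For every $t$ and $0\le k\le\bar k$,*

$$
\ln\mathcal N(\mathcal P_t(u_k,T),r_k)\le E_{t,k}:=h_{t-km}+\sum_{i=0}^{k-1}\psi_{t-im}.
$$

*Proof.* Since $T\ge\tau+km$, it suffices to prove the bound for the larger set $\mathcal P_t(u_k,\tau+km)$. We use induction on $k$, for all $t$ at once. The case $k=0$ is the definition of $h_t$.

Cover $\mathcal P_{t-m}(u_k,\tau+km)$ by at most $e^{E_{t-m,k}}$ cells of diameter at most $r_k$. Every sequence in $\mathcal O_t(u_{k+1},\tau+(k+1)m)$ visits a cell at time $t-m$. For each visited cell, fix one such sequence $x$. Let $y$ be any other sequence through that cell, and put $e_s=y_{t-m+s}-x_{t-m+s}$.

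We have $\|e_0\|\le r_k$ and $\|e_{s+1}\|\le\Lambda\|e_s\|+2u_k$. Since $u_k\le r_k/\kappa$, it follows that $\|e_s\|\le2\Lambda^sr_k$ for $s\le m$. Taylor's formula on the convex set $K$ gives

$$
\|e_{s+1}-DF_{t-m+s}(x_{t-m+s})e_s\|\le\tfrac M2\|e_s\|^2+2u_k.
$$

Let $A=DF_{t-1}(x_{t-1})\cdots DF_{t-m}(x_{t-m})$. Summing the errors, and using $Mr_k\le1/\kappa$,

$$
\|e_m-Ae_0\|\le2mM\Lambda^{2m}r_k^2+2m\Lambda^mu_k\le\frac{r_k}{32}+\frac{r_k}{32}.
$$

The last $\tau+1$ points of $x$ form an element of $\mathcal O_t(u,\tau)$, so $\Psi(A)\le\psi_t$. By Lemma A.1, the endpoints $y_t$ coming from this cell lie in at most $e^{\psi_t}$ balls of radius $(\sqrt2/8+1/16)r_k<r_k/4$. These balls have diameter less than $r_{k+1}$. Finally, $E_{t-m,k}+\psi_t=E_{t,k+1}$. ∎

Exchanging the order of summation gives the first inequality below. The second follows from the definition of $\mathcal C^*$.

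$$
\sum_{k=0}^{\bar k}2^{-k-1}E_{0,k}\le\mathcal C,\qquad E_{t,k}\le(\bar k+1)\,\mathcal C^*\quad(-W+T\le t\le0,\ k\le\bar k). \tag{6}
$$

### B.2 Chaining on fixed sets

For nonempty $I\subset[n]$, let $g_I(w)=\mathcal R(w)-|I|^{-1}\sum_{i\in I}\ell(w,Z_i)$. The next lemma is Dudley's chaining argument, stated so that its depth can be chosen afterwards.

**Lemma B.2.** *Let $K\supset X_0\supset\dots\supset X_{\bar k}$ be fixed sets, and let $Y_k$ be a maximal $r_k$-separated subset of $X_k$. Put*

$$
o_j=\sup\{|g_I(x)-g_I(y)|:\ y\in Y_j,\ x\in K,\ \|x-y\|\le r_j\}.
$$

*With probability at least $1-2\varepsilon$, for all $j\le\bar k$ and $w\in X_j$,*

$$
g_I(w)\le2o_j+\sqrt{\frac{2}{|I|}}\min\Big\{B\Big(\iota+\sum_{k\le j}2^{-k-1}\ln|Y_k|\Big)^{1/2},\ \Big(B\,\mathcal R(w)\ln\frac{(\bar k+1)|Y_j|}{\varepsilon}\Big)^{1/2}\Big\}.
$$

*Proof.* Ignore the levels at which $X_k$ is empty. Let $a_k=\ln(2^{k+1}|Y_k|/\varepsilon)$. For $k\ge1$, give each $y\in Y_k$ a parent $y'\in Y_{k-1}$ within distance $r_{k-1}$. By Hoeffding's inequality and $Lr\le B/4$, with probability at least $1-\varepsilon$,

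$$
g_I(y)\le B\sqrt{\frac{a_0}{2|I|}}\quad(y\in Y_0),\qquad g_I(y)-g_I(y')\le Lr_{k-1}\sqrt{\frac{2a_k}{|I|}}\le2^{-k}B\sqrt{\frac{a_k}{2|I|}}\quad(y\in Y_k,\ k\ge1).
$$

For $w\in X_j$, choose $y\in Y_j$ within $r_j$ of $w$ and sum along its ancestors. This gives

$$
g_I(w)\le o_j+B\sqrt{2/|I|}\,\sum_{k\le j}2^{-k-1}\sqrt{a_k}.
$$

The first bound follows from Cauchy–Schwarz and $\sum_{k\ge0}2^{-k-1}(k+1)=2$.

For the second bound, for each $j$ and $y\in Y_j$ let $y^*$ minimize $\mathcal R$ on $\{x\in K:\|x-y\|\le r_j\}$. These points are fixed. By the Chernoff bound, with probability at least $1-\varepsilon$ they all satisfy

$$
g_I(y^*)\le\sqrt{2B\,\mathcal R(y^*)\ln\big((\bar k+1)|Y_j|/\varepsilon\big)/|I|}.
$$

If $\|w-y\|\le r_j$, then $\mathcal R(y^*)\le\mathcal R(w)$ and $g_I(w)\le g_I(y^*)+2o_j$. ∎

### B.3 Confining the attractor to a deterministic set

Let $\bar f(x)=\mathbb Ef(x,Z)$. For $J\subset[n]$ define

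$$
\Delta_s^J(x)=\frac1b\sum_{i\in I_s\cap J}\big(f(x,Z_i)-\bar f(x)\big),\qquad F_s^J=F_s-\Delta_s^J.
$$

The maps $F_s^J$ do not depend on $(Z_i)_{i\in J}$. If $|I_s\cap J|\le\nu$, then on $K$ the map $\Delta_s^J$ is bounded by $G\nu/b$ and is $(2\Lambda\nu/b)$-Lipschitz.

Let $X^J_{t,k}$ be the set $\mathcal P_t(u_{k+1},T)$ formed with the maps $F_s^J$ in place of $F_s$. The sets $X_k:=X^{[n]}_{0,k}$ are deterministic and nested. Fix maximal $r_k$-separated subsets $Y_k\subset X_k$.

The following lemma controls the held-out system using only a covering number of the observed system.

**Lemma B.3 (Transfer).** *Fix $J$, $t$, $k$ and $\Gamma\ge0$. Suppose $|I_s\cap J|\le\nu$ for $t-T\le s\le t$. With probability at least*

$$
1-8T\exp\Big(\Gamma-\frac{8b^24^{-k}}{\nu p^2}\Big),
$$

*the inequality $\mathcal N(\mathcal P_t(u_k,T),r_k)\le e^\Gamma$ implies*

$$
\sup_{x\in X^J_{t,k}}\|\Delta_t^J(x)\|\le\frac{u_k}8+\frac{2\Lambda\nu}b\,r_k .
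$$

*If $J=[n]$ and $t=0$, it also implies $|Y_k|\le\mathcal N(\mathcal P_0(u_k,T),r_k)$.*

*Proof.* Condition on $(Z_i)_{i\notin J}$. This fixes $X^J_{t,k}$. Choose a maximal $r_k$-separated subset $Y$ of it, with $Y=Y_k$ when $J=[n]$ and $t=0$. Choose $Y'\subset Y$ of size $\min\{|Y|,\lfloor e^\Gamma\rfloor+1\}$. For each $y\in Y'$, choose a $u_{k+1}$-pseudo-orbit $(y_{t-T},\dots,y_t)$ of $F^J$ in $K$ with $y_t=y$.

All these points are fixed under the conditioning. By (4) and $u\ge32G/p$, each of them satisfies

$$
\mathbb P\big(\|\Delta_s^J(y_s)\|>u_k/8\big)\le2\exp\Big(-\frac{b^2u_k^2}{128\nu G^2}\Big)\le2\exp\Big(-\frac{8b^24^{-k}}{\nu p^2}\Big).
$$

There are at most $(e^\Gamma+1)(T+1)\le4Te^\Gamma$ pairs $(y,s)$. So, with the stated probability, $\|\Delta_s^J(y_s)\|\le u_k/8$ for all of them.

On this event, $\|y_{s+1}-F_s(y_s)\|\le u_k/2+u_k/8\le u_k$. Thus $Y'$ is an $r_k$-separated subset of $\mathcal P_t(u_k,T)$, and

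$$
|Y'|\le\mathcal N(\mathcal P_t(u_k,T),r_k).
$$

If the right side is at most $e^\Gamma$, then $Y'=Y$. In that case every point of $X^J_{t,k}$ is within $r_k$ of a point where $\|\Delta_t^J\|\le u_k/8$. The Lipschitz bound on $\Delta_t^J$ finishes the proof. ∎

Let $U=\bigcup_{s=-T}^{-1}I_s$ be the set of recently used indices, so that $b\le|U|\le\min\{n,bT\}$. Put

$$
\Gamma_j=\frac{b\,4^{-j}}{p^3}.
$$

Call an integer $j\ge0$ *admissible* if $\Gamma_j\ge\ln(pW/\varepsilon)$. This condition does not depend on $S$.

**Proposition B.4 (Confinement).** *With probability at least $1-\varepsilon$, every admissible $j$ with $(\bar k+1)\mathcal C^*\le\Gamma_j$ satisfies $j\le\bar k$ and the following:*

1. *$\mathcal P_0(0,W)\subset X_j$;*
2. *$\ln|Y_k|\le E_{0,k}$ for all $k\le j$;*
3. *$\|\nabla g_U(y)\|\le2L\,2^{-j}$ for all $y\in Y_j$.*

*Proof.* We may assume that some $j$ is admissible. Then $b\ge p^3\ln(pW)$. Note also that $p\ge32$.

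**Step 1: A balanced partition.** Assign each index independently and uniformly to one of $p$ blocks. Since $pWe^{-b/(3p)}<1$, some assignment satisfies

$$
|I_s\cap J|\le 2b/p\qquad\text{for every block }J\text{ and all }-W\le s\le-1.
$$

Fix such a partition. It depends on $\omega$ but not on $S$.

**Step 2: The good event.** Fix an admissible $j$, and let $k_1=j+\lceil\log_2p\rceil$. From $\Gamma_j\ge1$ we get $2^jp\le n$, so $j\le k_1\le\bar k$. Apply Lemma B.3 with $\Gamma=\Gamma_j$ in two families of cases.

- Take every block $J$, every $t\in[-W+T,-1]$ and every $k<k_1$, with $\nu=2b/p$. Here $2^k<2^jp$, so $8b^24^{-k}/(\nu p^2)=4b\,4^{-k}/p\ge4\Gamma_j$.
- Take $J=[n]$, $t=0$ and every $k\le j$, with $\nu=b$. Here $8b\,4^{-k}/p^2\ge4\Gamma_j$.

There are at most $pW(\bar k+1)$ applications, and each fails with probability at most $8Te^{-3\Gamma_j}$.

If $|Y_j|\le e^{\Gamma_j}$, which is a deterministic condition, we also require conclusion 3. By (4) with $a=2L$, it fails with probability at most $2e^{\Gamma_j}e^{-b4^{-j}/2}\le2e^{-3\Gamma_j}$.

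By admissibility, the total failure probability for this $j$ is at most

$$
9pW^2e^{-3\Gamma_j}\le\frac{9\varepsilon^2}{p}e^{-\Gamma_j}\le\varepsilon e^{-\Gamma_j}.
$$

The admissible values $\Gamma_j$ are at least $1$ and differ by factors of $4$. So the sum over $j$ is at most $\varepsilon\sum_{i\ge0}e^{-4^i}<\varepsilon$.

Work on the complementary event, and let $j$ be as in the statement. By Lemma B.1 and (6), the covering hypothesis of Lemma B.3 holds in every application for this $j$. The second family gives conclusion 2. In particular $|Y_j|\le e^{\Gamma_j}$, which gives conclusion 3. Since $p\ge32\Lambda r/u$, the first family gives

$$
\sup_{x\in X^J_{t,k}}\|\Delta_t^J(x)\|\le\frac{u_k}8+\frac{4\Lambda r_k}p\le\frac{u_k}4=u_{k+2}. \tag{7}
$$

**Step 3: Halving the tolerance.** Let $(x_{-W},\dots,x_0)$ be any true orbit in $K$, and let $J$ be a block. We claim that for $0\le k\le k_1$,

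$$
\|\Delta_s^J(x_s)\|\le u_{k+1}\qquad\text{for }-W+kT\le s\le-1. \tag{8}
$$

For $k=0$ this follows from $2G/p\le u/16$.

Suppose (8) holds for some $k<k_1$, and let $-W+(k+1)T\le t\le-1$. We have $x_{s+1}-F_s^J(x_s)=\Delta_s^J(x_s)$. Hence $(x_{t-T},\dots,x_t)$ is a $u_{k+1}$-pseudo-orbit of $F^J$, and $x_t\in X^J_{t,k}$. Now (7) gives (8) for $k+1$.

**Step 4: Summing over blocks.** Since $W-k_1T\ge T$, the case $k=k_1$ of (8) covers all $s\in[-T,-1]$. For these $s$,

$$
\|x_{s+1}-\bar f(x_s)\|=\Big\|\sum_J\Delta_s^J(x_s)\Big\|\le p\,u_{k_1+1}\le u_{j+1}.
$$

As $F_s^{[n]}=\bar f$, this says that $x_0\in X_j$. ∎

### B.4 Proof of Theorem 4.1

For $w\in\mathcal P_0(0,W)$, write

$$
V(w)=\min\big\{B\sqrt{\mathcal C+\iota},\ \sqrt{B\,\mathcal R(w)\,\Xi}\big\}.
$$

Whenever the nets in Lemma B.2 satisfy $\ln|Y_k|\le E_{0,k}$ for $k\le j$, the minimum in that lemma is at most $V(w)$. This follows from (6) and the definition of $\Xi$.

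**Step 1: Samples outside $U$.** Skip this step if $U^c$ is empty. The sets $\mathcal P_0(u_k,T)$ depend only on $(Z_i)_{i\in U}$, and they contain $\mathcal P_0(0,W)$. Condition on those samples, and apply Lemma B.2 to these sets with $I=U^c$ and $j=\bar k$. Lemma B.1 bounds the nets, and $o_{\bar k}\le2Lr_{\bar k}\le B/(2n)$. So, with probability at least $1-2\varepsilon$, for all $w\in\mathcal P_0(0,W)$,

$$
g_{U^c}(w)\le V(w)\sqrt{2/|U^c|}+B/n. \tag{9}
$$

**Step 2: Samples in $U$.** Apply Lemma B.2 with $I=U$ to the deterministic sets $X_k$ of B.3, and intersect with the event of Proposition B.4. The intersection has probability at least $1-3\varepsilon$. We claim that on it, for all $w\in\mathcal P_0(0,W)$,

$$
g_U(w)\le V(w)\sqrt{2/|U|}+\frac Bb\min\{b,8p^3\Xi\}. \tag{10}
$$

If $b\le8p^3\Xi$, this follows from $g_U\le B$.

Otherwise $\Gamma_0>\Xi$. Let $j$ be the largest integer with $\Gamma_j\ge\Xi$. Then $j$ is admissible, $(\bar k+1)\mathcal C^*\le\Gamma_j$, and $\Gamma_j<4\Xi$. Proposition B.4 places $w$ in $X_j$ and bounds the nets. The gradient of $g_U$ is $2\beta$-Lipschitz, so conclusion 3 and the definition of $r$ give

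$$
o_j\le2L\,2^{-j}r_j+\beta r_j^2\le B\,4^{-j}=\frac{Bp^3\Gamma_j}b<\frac{4Bp^3\Xi}b.
$$

Lemma B.2 now gives (10).

**Step 3: Combination.** We have $\mathcal R-\widehat{\mathcal R}_S=\frac{|U|}ng_U+\frac{|U^c|}ng_{U^c}$. Also $\sqrt{|U|}+\sqrt{|U^c|}\le\sqrt{2n}$ and $|U|/b\le\min\{T,n/b\}$. Therefore (9) and (10) give

$$
\mathcal R(w)-\widehat{\mathcal R}_S(w)\le\frac{2V(w)}{\sqrt n}+\frac{\mathrm{Rem}}2+\frac Bn\le\frac{2V(w)}{\sqrt n}+\mathrm{Rem}.
$$

This is (3). It fails with probability at most $5\varepsilon=\zeta/(5(m\tau q)^2)$. Since $(\sum_{i\ge1}i^{-2})^3<5$, the sum over all resolutions is less than $\zeta$. This holds for each $\omega$, and hence jointly, because $\omega$ is independent of $S$.

The last assertion of the theorem follows from $2\sqrt{B\mathcal R\Xi/n}\le\mathcal R/2+2B\Xi/n$. ∎

### B.5 Proof of Theorem 4.2

**Step 1: Adequate resolutions exist.** Fix $m$, and with it $r$. Only finitely many times $s$ are involved. By pullback attraction, there is almost surely a $\tau'$ such that each $\mathcal P_s(0,\tau')$ is within $r/8$ of $\mathcal A_S(\theta^s\omega)$. As $v\downarrow0$, the compact sets $\mathcal P_s(v,\tau')$ decrease to $\mathcal P_s(0,\tau')$. So they are within $r/4$ of the attractor for small $v$. By monotonicity, every resolution with $\tau\ge\tau'+m$ and $q$ large enough is adequate.

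**Step 2: Reduction to the attractor.** Fix an adequate resolution and a time $t=-km$ with $0\le k\le\bar k$. Enlarging each set of a cover by $r/4$ shows that

$$
h_t\le\ln\mathcal N(\mathcal A_S(\theta^t\omega),r/2).
$$

Next, define

$$
\varrho_i(t)=\prod_{s=t-m}^{t-1}\ \sup_{x\in\mathcal A_S(\theta^s\omega)}\sigma_i(DF_s(x))\le\Lambda^m.
$$

Let $x\in\mathcal O_t(u,\tau)$ and $t-m\le s<t$. Then $x_s\in\mathcal P_s(u,\tau-m)$, so $x_s$ is within $r/4$ of the attractor. Singular values are 1-Lipschitz in the operator norm. Hence $\sigma_i(DF_s(x_s))$ exceeds the corresponding factor of $\varrho_i(t)$ by at most $Mr/4$. All factors are at most $\Lambda$, so

$$
\prod_{s=t-m}^{t-1}\sigma_i(DF_s(x_s))\le\varrho_i(t)+\frac{m\Lambda^{m-1}Mr}4\le\varrho_i(t)+\frac1{256}.
$$

For every $\varrho\ge0$ we have $24(\varrho+1/256)\le\max\{1,32\varrho\}$. So (5) yields

$$
\psi_t\le\sum_i\ln^+(32\varrho_i(t)).
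$$

**Step 3: GD.** Nothing depends on $t$, and $\varrho_i=e^{m\lambda_i}$. Put $a=-\lambda_{j^*+1}\in(0,\infty]$. Since $ma\ge\ln32$, the terms with $i>j^*$ vanish.

If $a\le\ln32$, then $ma\le2\ln32<7$. Since $\lambda_i\ge-a$ for $i\le j^*$,

$$
\psi_t\le m\sum_{i\le j^*}(a+\lambda_i)=ma\dim_{\mathrm S}\mathcal A_S\le7\dim_{\mathrm S}\mathcal A_S.
$$

If $a>\ln32$, then $m=1$ and $\psi_t\le j^*(\ln32+\lambda_1^+)$.

In both cases $\mathcal C\le\mathcal C^*\le H+(7+\lambda_1^+)\dim_{\mathrm S}\mathcal A_S$. Part (i) follows from (3) with $b=n$.

**Step 4: General batches.** If $j^*=d$, Step 2 already gives $\psi_t\le\dim_{\mathrm S}\mathcal A_S\cdot\ln(32\Lambda^m)$, and we take $m_0=1$.

Otherwise $\lambda_{j^*+1}<0$. Birkhoff's theorem, applied to $\theta^{-1}$ and a function bounded above, shows that $\varrho_{j^*+1}(0)\to0$ almost surely as $m\to\infty$. Put $k_0=1+\lceil\log_2\min\{n,d\}\rceil$, and choose $m_0$ so that

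$$
\mathbb P_\omega\big(\varrho_{j^*+1}(0)>1/32\big)\le\gamma/k_0\qquad\text{for all }m\ge m_0. \tag{11}
$$

By stationarity, with probability at least $1-\gamma$ we have $\varrho_{j^*+1}(-km)\le1/32$ for all $k<k_0$. For these $k$, Step 2 gives $\psi_{-km}\le j^*\ln(32\Lambda^m)$.

If $n\le d$, this covers all $k\le\bar k$. If $n>d$, the remaining $\psi$-terms contribute at most $2^{-k_0}d\ln(32\Lambda^m)\le\ln(32\Lambda^m)$ to $\mathcal C$. In both cases,

$$
\mathcal C\le H+(j^*+1)\ln(32\Lambda^m).
$$

Since $j^*\le\dim_{\mathrm S}\mathcal A_S$, part (ii) follows from (3). ∎

### B.6 Proof of Corollary 4.3

Choose $m$ with $\vartheta^m\le1/24$. The hypothesis gives $\sigma_i(DF_t(x))\le\vartheta$ for $i>D$. So (5) gives $\psi_t\le D\ln(24\Lambda^m)$.

Let $R=\operatorname{diam}K$ and $\epsilon=(1-\vartheta)r/4$. Choose $\tau\ge m$ with $\vartheta^\tau R\le r/2$, and choose $q$ with $2u\le\epsilon$. Partition each $P_sK$ into at most $(1+4R/\epsilon)^D$ cells of diameter at most $\epsilon$.

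Suppose $x,y\in\mathcal O_t(u,\tau)$ are such that $P_sx_{s+1}$ and $P_sy_{s+1}$ share a cell for every $s$. Splitting the difference along $P_s$ and its complement gives

$$
\|x_{s+1}-y_{s+1}\|\le\epsilon+\vartheta\|x_s-y_s\|+2u.
$$

Hence $\|x_t-y_t\|\le\vartheta^\tau R+2\epsilon/(1-\vartheta)\le r$. Counting the sequences of cells gives $h_t\le\tau D\ln(1+4R/\epsilon)$. Thus $\mathcal C\le\mathcal C^*=O(D)$, and the claim follows from (3). ∎

### B.7 Proof of Theorem 4.4

**A common loss for (a) and (b).** Let $N=\lfloor e^{D/400}\rfloor$. There are unit vectors $v_1,\dots,v_N\in\mathbb R^D\subset\mathbb R^d$ with $|\langle v_i,v_j\rangle|\le1/10$ for $i\ne j$. Indeed, a pair of independent normalized sign vectors violates this with probability at most $2e^{-D/200}$, and a union bound applies.

Fix a smooth $\chi:\mathbb R\to[0,1]$ equal to $1$ on $(-\infty,1/8]$ and to $0$ on $[1/4,\infty)$. For $z$ uniform on $\{\pm1\}^N$ and a small absolute constant $\alpha\le1/2$, let

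$$
\ell(w,z)=\alpha\Big(1+\sum_{j=1}^Nz_j\,\chi(\|w-v_j\|^2)\Big).
$$

The bumps have disjoint supports. So $0\le\ell\le2\alpha$, and the first three derivatives of $\ell$ have operator norm at most $C_0\alpha$, with $C_0\ge1$ absolute. The loss is locally constant at each $v_j$, and

$$
\mathcal R(v_j)-\widehat{\mathcal R}_S(v_j)=-\frac\alpha n\sum_{i=1}^n(Z_i)_j.
$$

Let $k=\lfloor\frac13\ln N\rfloor$. For $D_0$ large, $k$ is of order $D$ and $1\le k\le n$. Split $[n]$ into $k$ groups, each of size at least $n/(2k)$. By the Paley–Zygmund inequality and symmetry, a sum of $s$ independent signs is at most $-\sqrt s/2$ with probability at least $3/32\ge e^{-3}$.

So for each $j$, the gap at $v_j$ is at least $\alpha\sqrt{k/(8n)}$ with probability at least $e^{-3k}\ge1/N$. These events are independent over $j$, so one of them occurs with probability at least $1-1/e$.

In both systems below the step size is $1$, the set $K$ is forward invariant, and every map $f(\cdot,z)$ fixes every $v_j$. Hence all the $v_j$ belong to the attractor, and the lower bound on the gap follows.

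**(a)** Let $K$ be the centered ball of radius $6/5$. Fix a smooth $g$ with $0\le g'\le1$, $g'=0$ on $(-\infty,0.9]$ and $g'(1)=1$. Take $Q(w)=\frac12\|w\|^2-\sum_jg(\langle w,v_j\rangle)$, so that

$$
f(w,z)=\sum_jg'(\langle w,v_j\rangle)\,v_j-\nabla\ell(w,z).
$$

For $w\in K$ and $i\ne j$ we have $\langle w,v_i+v_j\rangle\le1.2\sqrt{2.2}<1.8$. So at most one term of the sum is active at any point of $K$. We may therefore take $\Lambda,M,G$ to be absolute constants independent of $\alpha$. With $B=2\alpha$ and $L=\beta=C_0\alpha$, the scale $r$ is also independent of $\alpha$. Choose $\alpha$ with

$$
C_0\alpha\le\min\{r/8,\ 1/24,\ 1/(2\Lambda)\}.
$$

Each $F_t$ maps $K$ into the $C_0\alpha$-neighborhood of $\bigcup_j[0,1]v_j$, which lies in $K$. Thus $\mathcal P_t(u,1)$ is within $r/4$ of these $N$ segments, and $h_t\le\ln(N\lceil2/r\rceil)\le CD$.

The Jacobian is within $C_0\alpha$ of a matrix of rank at most one, so $\sigma_2\le C_0\alpha$. This gives $\psi_t\le\ln(24\Lambda)$. It also gives $\lambda_1+\lambda_2<0$, and hence $\dim_{\mathrm S}\mathcal A_S<2$.

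**(b)** Let $K$ be the centered ball of radius $2$, and let $P$ be the projection onto $\mathbb R^D$. Take $Q(w)=\frac12\|w-Pw\|^2$, so that $f(w,z)=Pw-\nabla\ell(w,z)$. Take $B=G=1$, $\Lambda=2$ and $L=\beta=M=C_0\alpha$. Choose $\alpha$ so small that $C_0\alpha\le1/24$ and $r\ge4$.

Since $\nabla\ell=0$ outside the ball of radius $3/2$, the set $K$ is forward invariant. Since $r\ge\operatorname{diam}K$, we have $h_t=0$. The first $D$ singular values of the Jacobian are at most $2$, and the others are at most $1/24$. This gives $\psi_t\le D\ln48\le4D$ and $\dim_{\mathrm S}\mathcal A_S\le2D$. At $v_1$ the Jacobian equals $P$. So $\lambda_1,\dots,\lambda_D\ge0$, and $\dim_{\mathrm S}\mathcal A_S\ge D$.

**(c)** Let $d=2^n$, let $z$ be uniform on $\{0,1\}^d$, and let $K$ be the centered ball of radius $2$. Run GD with step size $1/2$ on

$$
\ell(w,z)=\frac12\sum_{j=1}^dz_jw_j^2,\qquad Q(w)=\frac\alpha2\sum_{j=1}^d(w_j-1)^2,\qquad\alpha=\frac1{2n\sqrt d}.
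$$

The assumptions hold with $B=L=2$ and $\beta=G=\Lambda=M=1$.

Let $\bar z_j$ be the sample mean of coordinate $j$. The update is affine, with diagonal Jacobian entries $1-(\bar z_j+\alpha)/2\in(0,1)$. So its global attractor is the single point $w^*$ with $w_j^*=\alpha/(\alpha+\bar z_j)$, and $\dim_{\mathrm S}\mathcal A_S=0$.

With probability $(1-1/d)^{d-1}\ge1/e$, exactly one coordinate has $\bar z_j=0$. That coordinate of $w^*$ equals $1$. Every other coordinate is at most $\alpha n$, so their squares sum to at most $1/4$. Hence $w^*\in K$, $\mathcal R(w^*)=\|w^*\|^2/4\ge1/4$, and $\widehat{\mathcal R}_S(w^*)\le1/8$. ∎
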